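# Learning from Stockouts in Demand Competition Games with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several firms stock substitutable goods in a repeated newsvendor game. No firm knows the demand distribution, the substitution rates, or its rivals' payoffs and orders, and each treats its own demand as i.i.d. We show that such firms learn the Nash equilibrium if they update only on whether they ran out of stock. In every dominance-solvable game whose order ranges contain the best responses, orders converge almost surely to the equilibrium outside a vanishing fraction of stages. This holds for myopic Bayesian firms with any full-support prior whose mean is atomless. Over a Lipschitz class of demand curves it also holds for maximum a posteriori (MAP) estimation, posterior sampling and optimal discounted experimentation. Using more data can destroy convergence. We construct four-firm games with discrete demand and arbitrarily small substitution rates in which Dirichlet-process Bayesians converge when they use stockouts alone, but cycle forever with positive probability when they also use their sales.

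## I. INTRODUCTION

In a demand competition game, each player orders stock before demand is known, and some of the customers it turns away go to a rival [2], [3]. When the game is repeated, a player's records are censored by its own orders. They are also nonstationary, because the rivals are learning too.

Rakhshan [1] studies MAP learning by two players who know both local demand distributions, and leaves open the case in which the opponent's distribution is unknown. We allow any number of players and remove all knowledge of demand. Each player fits a stationary model to its own data and orders what is best under that model. The outcome depends on which data it fits.

1. **Stockouts lead to equilibrium.** Under any of four standard rules, including myopic Bayesian learning with an essentially arbitrary nonparametric prior, a player has no regret against any rivals. In dominance-solvable games, orders converge outside a set of stages of density zero (Theorem 1).
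2. **Learning can be fast.** Under further conditions on the game and the priors, myopic Bayesians have cumulative mean squared error $O(\log n)$, or converge with no exceptional stages (Theorem 2).
3. **Sales need not lead to equilibrium.** With the same game and the same prior, updating on sales as well can sustain a permanent cycle (Theorem 3).

The closest convergence results use uncensored demand [4], a gradient algorithm in a strongly monotone game [5], or a specially designed policy under a stability condition [6]. For one firm with i.i.d. demand, gradient steps based on stockouts converge [7], and so does Kaplan–Meier ordering when demand is discrete [8]. Adversarial regret bounds for a Bayesian quantile rule are proved in [9], with uncensored data and a prior weight that grows with time. Misspecified learning is studied in general in [10], [11], and in pricing games it can end away from the Nash equilibrium [12]. We know of no earlier convergence theorem for inventory competition that covers general nonparametric priors.

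Several ideas are borrowed. That likelihood-based binary designs can find a quantile under a wrong parametric model is known [13]. Identity (4) is the mechanism of Horstein's feedback scheme [14], [15], and deducing calibration from a nonincreasing mixture of likelihood ratios is the idea of defensive forecasting [16]. Appendix C uses a be-the-leader step [17] and pathwise posterior concentration in the spirit of [18]. The elimination argument in Theorem 1 follows [19]. No result of [1] is used.

### A. Notation

- $P_1,\dots,P_k$: the players.
- $d=(d_1,\dots,d_k)$: nonnegative local demands, with an arbitrary joint law.
- $y_i\in Y_i=[\ell_i,u_i]\subset[0,\infty)$: the order of $P_i$.
- $\alpha_{ij}\ge0$: the share of $P_j$'s unmet demand that moves to $P_i$, with $\alpha_{ii}=0$ and $\sum_i\alpha_{ij}\le1$.
- $\bar d_i(y)=d_i+\sum_j\alpha_{ij}(d_j-y_j)^+$: the total demand of $P_i$.
- $r_i>c_i>0$ and $h_i\ge0$: unit price, ordering cost and holding cost.
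- $p_i=(c_i+h_i)/(r_i+h_i)$ and $\sigma_i=p_i(1-p_i)$.
- $H_i(y)=\Pr(\bar d_i(y)>y_i)$: the true stockout probability.

### B. One-Stage Game

Player $P_i$ maximizes the expectation of

$$g_i(y_i,\bar d_i)=r_i\min(y_i,\bar d_i)-h_i(y_i-\bar d_i)^+-c_iy_i=(r_i+h_i)\big(\min(y_i,\bar d_i)-p_iy_i\big).$$

Its best responses form the interval with endpoints

$$\underline{BR}_i(y)=\min\{z:\Pr(\bar d_i(y)>z)\le p_i\},\qquad \overline{BR}_i(y)=\max\{z:\Pr(\bar d_i(y)\ge z)\ge p_i\}.$$

Both are nonincreasing in the rivals' orders. Throughout we assume

$$\Pr(d_i>\ell_i)>p_i>\Pr(\bar d_i(0)>u_i),\tag{1}$$

so that $Y_i$ contains all best responses.

A box $[a,b]\subset\prod_iY_i$ survives the deletion of orders that are too low or too high to be best responses to it when

$$\underline{BR}_i(b)\le a_i\le b_i\le\overline{BR}_i(a)\qquad\text{for all }i.\tag{2}$$

We call the game *dominance solvable* if (2) forces $a=b$. Equilibrium always means pure Nash equilibrium.

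### C. Repeated Games

At stage $n$ the players choose $y^n$, and a fresh independent copy of $d$ is drawn. Player $P_i$ records the stockout indicator $x_i^n=\mathbf 1\{\bar d_i^{\,n}>y_i^n\}$ and its sales $\min(y_i^n,\bar d_i^{\,n})$. When $d$ has a density, as in [1], the indicator can be read from the sales. Until Section IV, players use only the indicators.

## II. LEARNING MODEL

Fix a player and drop its index. It believes that its total demand is i.i.d. with an unknown *curve* $S(z)=\Pr(\bar d>z)$, $z\in[\ell,u]$. Under $S$, its expected profit from ordering $y$ is a constant plus $(r+h)\int_\ell^y(S-p)$.

The likelihood of its indicators, divided by their likelihood under a coin of bias $p$, is

$$\Lambda_n(S)=\prod_{t\le n}\Big(1+\frac{(S(y^t)-p)(x^t-p)}{\sigma}\Big).\tag{3}$$

For a prior $\pi$ on curves, let $W_n=\int\Lambda_n\,d\pi$. The posterior is $d\pi_n=\Lambda_n\,d\pi/W_n$, and its mean curve is $\bar S_n$.

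Let $\mathcal S_L$ be the set of nonincreasing $L$-Lipschitz curves $S:[\ell,u]\to[0,1]$ with $S(\ell)\ge p\ge S(u)$. It is convex and compact. Balls and supports refer to the uniform norm. A prior is *open-minded* if $\bar S_0$ is continuous and, for some $L>0$, every ball centered in $\mathcal S_L$ has positive mass. The true curve need not lie in the support.

Each player follows one of these rules, with its own parameters.

- **R1 (myopic Bayes).** The prior is open-minded, and $y^n$ is a best response in $[\ell,u]$ to $\bar S_{n-1}$.
- **R2 (MAP).** A curve $S^n$ maximizes $\mu(S)\Lambda_{n-1}(S)$ over $\mathcal S_L$, where $\mu$ is any positive continuous prior weight. The order solves $S^n(y^n)=p$.
- **R3 (posterior sampling).** The prior has support $\mathcal S_L$. A curve $S^n$ is drawn from $\pi_{n-1}$, and the order solves $S^n(y^n)=p$.
- **R4 (optimal experimentation).** The prior has support $\mathcal S_L$. Among policies based on past indicators, the player maximizes subjective expected profit with a discount factor $\gamma\in[0,1)$.

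**Example 1.** Take any prior with atomless mean and full weak support on the distributions on an interval that contains $[\ell,u]$ in its interior. It is open-minded, because weak convergence to a continuous distribution function is uniform. In particular, R1 covers every Dirichlet process whose base measure has a positive density on such an interval.

## III. CONVERGENCE TO THE NASH EQUILIBRIUM

The propositions below are proved in the Appendix. The first shows that dominance solvability covers the usual models.

**Proposition 1.** *A dominance-solvable game has exactly one equilibrium $y^*$. The game is dominance solvable in each of these cases:*

*(a) $k=2$ and the equilibrium is unique;*

*(b) best responses are single-valued and the matrix $\alpha$ has spectral radius less than one;*

*(c) $d$ has a density that is positive on $(0,\infty)^k$.*

The main observation is that a myopic Bayesian chooses its order so that its own forecast of a stockout equals $p$, unless a boundary intervenes. With $q^n=\bar S_{n-1}(y^n)$, formula (3) gives

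$$\frac{W_n}{W_{n-1}}=1+\frac{(q^n-p)(x^n-p)}{\sigma}.\tag{4}$$

So when $q^n=p$, the marginal likelihood ratio does not move, whatever the prior and the outcome. Hence no set of curves with positive prior mass can explain the data much better than the coin does. Call a prior *bracketed* if $S(\ell)\ge p\ge S(u)$ with prior probability one.

**Proposition 2.** *Under R1, $W_n$ is a supermartingale in the repeated game, whatever nonanticipating rules the rivals use. If the prior is bracketed, $W_n=1$ on every demand sequence. If $|\psi|\le\sigma/4$ and $B$ is the ball of radius $\eta\le\sigma/4$ around $p+\psi$, then*

$$\sum_{t\le n}\psi(y^t)(x^t-p)\le\sigma\log\frac{W_n}{\pi(B)}+\frac1\sigma\sum_{t\le n}\psi(y^t)^2+2\eta n.\tag{5}$$

A *test function* is a nonincreasing Lipschitz function $\phi$ with $\phi(\ell)\ge0\ge\phi(u)$. The next proposition says that stockouts cannot be too rare at a player's high orders or too frequent at its low ones.

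**Proposition 3.** *Under R2, R3, R4, or R1 with a bracketed prior, every demand sequence satisfies*

$$\limsup_n\frac1n\sum_{t\le n}\phi(y^t)(x^t-p)\le0\quad\text{for all test functions }\phi,\tag{6}$$

$$\max_{z\in[\ell,u]}\sum_{t\le n}\big(g(z,\bar d^{\,t})-g(y^t,\bar d^{\,t})\big)\le o(n).\tag{7}$$

*For R3 this holds almost surely over the player's draws. Under R1 with any open-minded prior, (6) and (7) hold almost surely in the repeated game, whatever nonanticipating rules the rivals use.*

**Theorem 1.** *Let the game be dominance solvable, and let each player follow any of R1–R4. Then, almost surely,*

$$\frac1n\sum_{t\le n}\|y^t-y^*\|\longrightarrow0.$$

*Equivalently, $y^t\to y^*$ outside a set of stages of density zero.*

*Proof.* Apply (6) to $-(\cdot-z)^+$ and $(z-\cdot)^+$ for every rational $z\in Y_i$. By the strong law for bounded martingale differences, we may almost surely replace $x_i^t$ by $H_i(y^t)$ in all these inequalities. Fix such a path.

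Let $b_i$ be the infimum of the $z$ for which $\{t:y_i^t>z\}$ has density zero. Let $a_i$ be the supremum of the $z$ for which $\{t:y_i^t<z\}$ has density zero. Then $\ell_i\le a_i\le b_i\le u_i$. We show that (2) holds.

Suppose $b_i>\overline{BR}_i(a)$. Choose $\varepsilon>0$ and a rational $z$ with $\overline{BR}_i(a)+k\varepsilon<z<b_i$. Outside a set of density zero, $y_j^t\ge a_j-\varepsilon$ for all $j$, so $\bar d_i(y^t)\le\bar d_i(a)+k\varepsilon$. If also $y_i^t>z$, then

$$H_i(y^t)\le\Pr(\bar d_i(a)>z-k\varepsilon)=p_i-c$$

for a constant $c>0$. The inequality for $-(\cdot-z)^+$ now gives $n^{-1}\sum_{t\le n}(y_i^t-z)^+\to0$. Hence $b_i\le z$, a contradiction.

Suppose $a_i<\underline{BR}_i(b)$. Choose $\varepsilon>0$ and a rational $z$ with $a_i<z<\underline{BR}_i(b)-k\varepsilon$. Outside a set of density zero, $y_i^t<z$ implies

$$H_i(y^t)\ge\Pr(\bar d_i(b)>z+k\varepsilon)>p_i.$$

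The inequality for $(z-\cdot)^+$ gives $a_i\ge z$, again a contradiction.

Thus (2) holds, so $a=b$. By (2) this point is an equilibrium. ∎

For sharper conclusions, call a curve $p+\varepsilon\phi$ *elementary* if $\phi$ is $-(\cdot-z)^+$, $(z-\cdot)^+$ or $z-\cdot$, where $z\in[\ell,u]$, $0<\varepsilon\le\varepsilon_0$, and $\varepsilon_0$ is any small fixed number.

**Theorem 2.** *Assume case (b) of Proposition 1, and let all players follow R1.*

*(i) Suppose that, for some $C$ and all $n\ge2$, each prior gives mass at least $n^{-C}$ to the ball of radius $1/n$ around each elementary curve. Suppose also that each $H_i$ is differentiable at $y^*$, with $\partial H_i/\partial y_i<0$ there. Then*

$$E\sum_{t\le n}\|y^t-y^*\|^2=O(\log n).$$

*(ii) If each prior has an atom at every elementary curve with rational $z$ and $\varepsilon$, then $y^n\to y^*$ almost surely.*

The prior condition in (i) holds if, with positive probability, the prior draws a two-piece linear curve whose knot and three ordered values have a density bounded below. Any open-minded prior meets both prior conditions after moving an arbitrarily small amount of mass. For comparison, $\log n$ is the minimax order of regret for a single newsvendor with continuous demand [20].

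*Proof.* Let $\chi_n=\log n$ in (i) and $\chi_n=1$ in (ii). Take expectations in (5) with $\eta=1/n$, and use $E\log W_n\le0$. For each fixed small elementary $p_i+\psi$, with rational parameters in (ii), we obtain

$$E\sum_{t\le n}\psi(y_i^t)(H_i(y^t)-p_i)\le\frac1{\sigma_i}E\sum_{t\le n}\psi(y_i^t)^2+O(\chi_n).\tag{8}$$

Choose $\theta<\theta'<1$ with $\theta$ above the spectral radius. The vectors $v=\sum_{m\ge0}(\alpha/\theta)^m\mathbf 1$ and $w=\sum_{m\ge0}(\alpha^\top/\theta)^m\mathbf 1$ are positive and satisfy $\alpha v\le\theta v$ and $\alpha^\top w\le\theta w$. Write $|\xi|_v=\max_i|\xi_i|/v_i$. We claim that for every $\Delta>0$,

$$E\,\#\{t\le n:|y^t-y^*|_v>\Delta\}=O(\chi_n).\tag{9}$$

This is trivial for large $\Delta$, so it suffices to pass from $\Delta$ to $\theta'\Delta$. Choose a rational $z$ strictly between $y_i^*+\theta\Delta v_i$ and $y_i^*+\theta'\Delta v_i$. We may assume $z<u_i$. If $|y-y^*|_v\le\Delta$ and $y_i>z$, then

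$$H_i(y)\le\Pr(\bar d_i(y^*)>z-\theta\Delta v_i)=p_i-c,\qquad c>0.$$

Use $\psi=-\varepsilon(\cdot-z)^+$ in (8), and bound the remaining stages by (9). This gives

$$\big(c\varepsilon-\varepsilon^2(u_i-\ell_i)/\sigma_i\big)\,E\sum_{t\le n}(y_i^t-z)^+\le O(\chi_n).$$

For small $\varepsilon$, this bounds the expected number of stages with $y_i^t>y_i^*+\theta'\Delta v_i$. The lower side is symmetric. This proves (9), and (ii) follows.

For (i), continuity gives $H_i(y^*)=p_i$. At $y^*$ write $f_i=-\partial_iH_i>0$ and $f_iM_{ij}=-\partial_jH_i$ for $j\ne i$, with $M_{ii}=0$. Raising $y_j$ by $s$ lowers $\bar d_i$ by at most $\alpha_{ij}s$, so $0\le M_{ij}\le\alpha_{ij}$. With $\xi=y-y^*$,

$$H_i(y)-p_i=-f_i\big(\xi_i+(M\xi)_i\big)+o(\|\xi\|),$$

$$\Big|\sum_i\frac{w_i}{v_i}\xi_i(M\xi)_i\Big|\le\frac12\sum_{i,j}w_i\alpha_{ij}v_j\Big(\frac{\xi_i^2}{v_i^2}+\frac{\xi_j^2}{v_j^2}\Big)\le\theta\sum_i\frac{w_i}{v_i}\xi_i^2.$$

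Take $\psi_i(y_i)=-\varepsilon w_i\xi_i/(v_if_i)$. In a neighborhood of $y^*$ we get $\sum_i\psi_i(y_i)(H_i(y)-p_i)\ge c\varepsilon\|\xi\|^2$, where the neighborhood and $c>0$ do not depend on $\varepsilon$. Sum (8) over $i$, using (9) outside this neighborhood:

$$(c\varepsilon-C'\varepsilon^2)\,E\sum_{t\le n}\|y^t-y^*\|^2\le O(\log n).$$

A small $\varepsilon$ completes the proof. ∎

## IV. FAILURE OF LEARNING FROM SALES

A *sales learner* is a myopic Bayesian that conditions on both its indicators and its sales. It therefore uses the exact demand whenever it does not stock out.

**Example 2.** Fix $\kappa\in(0,1/2]$ and a small $\delta>0$. Demands and orders are measured from a baseline of one unit, so the value $0$ below means one unit. Put

$$m_1=4+2\kappa^{-4},\qquad m_2=2\kappa^{-3},\qquad m_3=2\kappa^{-2},\qquad m_4=2\kappa^{-1}.$$

Local demands are independent. Demand $d_1$ equals $0,1,m_1$ with probabilities $\frac14,\frac14,\frac12$. For $i\ge2$, $d_i$ is uniform on $\{0,m_i\}$. Total demands and critical ratios are

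$$\bar d_1=d_1+\kappa^2(d_3-y_3)^++\kappa(d_4-y_4)^+,\qquad\bar d_i=d_i+\kappa(d_{i-1}-y_{i-1})^+\quad(i=2,3,4),$$

$$(p_1,p_2,p_3,p_4)=\big(\tfrac12+\delta,\ \tfrac{11}{16},\ \tfrac58,\ \tfrac{11}{20}\big).$$

Let $Y_i=[-\frac12,2m_1]$, so that (1) holds. Every player has a Dirichlet process prior whose base measure $\beta$ is the uniform probability on $[-1,4m_1]$.

The probabilities $\Pr(\bar d_i>z)$ are multiples of $\frac1{16},\frac18,\frac14,\frac14$ for $i=1,2,3,4$, and $p_i$ is not. So best responses are single-valued. The column sums of $\alpha$ are at most $3/4$, and Proposition 1(b) applies. Moreover $\Pr(\bar d_1>6)=\frac12<p_1$ whatever the rivals order, so every order of $P_1$ above $6$ is strictly dominated.

Call $P_i$ *full* if $y_i\ge m_i$ and *short* otherwise. The cycle works as follows. When $P_1$ cuts its order, the change passes through $P_2$, $P_3$ and $P_4$ with delays. For a while $P_3$ and $P_4$ are both short, and $P_1$ receives demands of $4$ and $5$. It stocks at most $4$, so it never observes a $5$. It attributes those stockouts to the very large demands that it has seen, and later becomes full. When it finally corrects this mistake, it starts the next cycle.

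To make this precise, call an order *irregular* if $y_1\in(4,m_1)$, or if $y_i\in(0,m_i)$ for $i\ge2$. Among the first $t$ stages, let

- $A_1$ count those with $\bar d_1>3$, and $Q$ those with $\bar d_1=3$;
- $A_i$, for $i\ge2$, count those with $\bar d_i>0$;
- $R$ count those with $y_1\ge4$ and $\bar d_1\ge4$;
- $N$ count those with $y_1\ge4$ and $\bar d_1=4$;
- $F_i$ count those in which $P_i$ sells at least $m_i$;
- $I_i$ count those in which $P_i$'s order is irregular.

Put $Z=A_1-t/2$. A history of length $n$ is *good* if the following hold.

**(G1)** All orders have been at least $0$, those of $P_1$ have been at least $3$, and $P_1$ has observed no uncensored demand in $(4,m_1)$.

**(G2)** The counts satisfy

$$\Big|\frac Zn-\frac1{400}\Big|\le\sqrt\delta,\qquad\Big|\frac Nn-\frac1{800}\Big|\le\sqrt\delta,\qquad\Big|\frac Rn-\frac12\Big|\le0.05,$$

$$A_2,A_4\le0.54n,\qquad A_3\ge0.7n,\qquad Q\ge n/20,\qquad F_i\ge n/30.$$

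**(G3)** $I_i\le n^{0.5+i/10}$ for $i=1,\dots,4$.

**Proposition 4.** *Let $\delta$ be sufficiently small and all four players be sales learners.*

*(a) There are arbitrarily long good histories of positive probability.*

*(b) For each good history of sufficiently large length $n$ there is a number $T=(1+O(\sqrt\delta))\,n/(800\delta)$ such that, with conditional probability at least $1-\exp(-n^{1/20})$, the history is good again at $n'=\lfloor100T\rfloor$ and $P_1$ is full at all but $o(n)$ stages of $[n,T]\cup[11.6T,n']$.*

**Theorem 3.** *Consider Example 2 with any $\kappa\in(0,1/2]$ and sufficiently small $\delta$. If the players follow R1, the conclusion of Theorem 1 holds. If they are sales learners with the same priors, then with positive probability $P_1$ places a strictly dominated order in at least $t/12$ of the first $t$ stages, for all large $t$.*

*Proof.* The first assertion follows from Example 1 and Theorem 1. For the second, start from a long good history and apply Proposition 4(b) repeatedly. Each cycle at least doubles the length of the history. The failure probabilities are therefore summable, and with positive probability every cycle succeeds.

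From the time $T$ of one cycle to the corresponding time of the next, the share of past stages in which $P_1$ was full is at least $(T-n)/(11.6T)-o(1)$. This exceeds $1/12$ for small $\delta$. ∎

## V. CONCLUSIONS

In dominance-solvable demand competition games, players need no knowledge of demand or of each other to reach equilibrium. Ordinary Bayesian or MAP estimation suffices when it is applied to stockouts, while adding sales can prevent convergence. Two questions remain. Theorem 1 allows a vanishing fraction of exceptional stages, and we do not know whether they occur under Dirichlet priors. The cycle in Theorem 3 uses four players and discrete demand, and we do not know whether two Dirichlet sales learners can cycle.

## VI. APPENDIX

### A. Proof of Proposition 1

An equilibrium exists because payoffs are continuous and concave in the player's own order. If $y$ and $y'$ are equilibria, their coordinatewise minimum and maximum satisfy (2). So dominance solvability gives uniqueness. Now let $a,b$ satisfy (2).

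(a) The map $z\mapsto\overline{BR}_1(\underline{BR}_2(z))$ is nondecreasing, and its value at $b_1$ is at least $\overline{BR}_1(a_2)\ge b_1$. By Tarski's theorem it has a fixed point $z\in[b_1,u_1]$. Then $(z,\underline{BR}_2(z))$ is an equilibrium, so $y_1^*\ge b_1$ and $y_2^*\le\underline{BR}_2(b_1)\le a_2$. Exchanging the players gives $a=b$.

(b) Let $s=\alpha(b-a)$. Since $\bar d_i(a)\le\bar d_i(b)+s_i$,

$$b_i-a_i\le BR_i(a)-BR_i(b)\le s_i.\tag{10}$$

Iterating gives $b-a\le\alpha^m(b-a)\to0$.

(c) Total demands have continuous, strictly increasing distribution functions on $[0,\infty)$. So best responses are single-valued and positive, each $a_j>0$, and (10) holds.

Suppose $s_i>0$, and put $z=BR_i(b)$. The event $\{\bar d_i(a)\le z+s_i\}$ contains $\{\bar d_i(b)\le z\}$, which has probability $1-p_i$. It also contains the disjoint event

$$\{z<d_i<z+s_i,\ d_j<a_j\text{ for all }j\ne i\},$$

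which has positive probability. Hence $BR_i(a)<z+s_i$, and so $b_i-a_i<s_i$. But $\sum_is_i\le\sum_j(b_j-a_j)$. Summing (10) therefore forces $s=0$ and $a=b$. ∎

### B. Proof of Proposition 2

Since $\pi_{n-1}\ll\pi$ and $\bar S_0$ has no jumps, $\bar S_{n-1}$ has no jumps. There are thus three possibilities: $q^n=p$; or $q^n<p$ and $y^n=\ell$; or $q^n>p$ and $y^n=u$. A bracketed prior allows only the first, and (4) gives $W_n=1$. In the game, (1) makes the true stockout probability larger than $p$ at $\ell$ and smaller than $p$ at $u$. So the conditional mean of (4) is at most one in all three cases.

For $S\in B$, every factor in (3) lies in $[\frac12,\frac32]$. On that interval the logarithm is 2-Lipschitz, and $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$. Therefore

$$\sigma\log\Lambda_n(S)\ge\sum_{t\le n}\psi(y^t)(x^t-p)-\frac1\sigma\sum_{t\le n}\psi(y^t)^2-2\eta n.\tag{11}$$

Since $W_n\ge\pi(B)\inf_B\Lambda_n$, inequality (5) follows. ∎

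### C. Proof of Proposition 3

Concavity gives $g(z,\bar d^{\,t})-g(y^t,\bar d^{\,t})\le(r+h)(z-y^t)(x^t-p)$. The right side is affine in $z$, so (7) follows from (6) for $\phi=\ell-\cdot$ and $\phi=u-\cdot$.

Under R1, Proposition 2 shows that $W_n$ is bounded, surely for a bracketed prior and almost surely in the game. For small $\varepsilon$, the curve $p+\varepsilon\phi$ lies in $\mathcal S_L$. Apply (5) with $\psi=\varepsilon\phi$ and $\eta=\varepsilon^2$. The limit superior in (6) is then at most $O(\varepsilon)$, and we let $\varepsilon\to0$.

For R2–R4, put $\lambda_n=\max_{\mathcal S_L}\log\Lambda_n$. By (11), the same argument applies once we show $\lambda_n=o(n)$. Call a bounded nonnegative sequence *negligible* if its averages tend to zero.

*Step 1: beliefs nearly maximize the likelihood.* Let

$$K_n=\{S\in\mathcal S_L:\log\Lambda_n(S)\ge\lambda_n-\tau_n\}.$$

We choose $\tau_n$ deterministic and nondecreasing, with $\log(1/\sigma)\le\tau_n=o(n)$. Under R2, a large constant ensures $S^n\in K_{n-1}$.

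Under R3 and R4, let $\hat S$ maximize $\Lambda_n$, and let $\theta\in(0,1)$. Every curve $S$ within $\theta\sigma$ of $(1-\theta)\hat S+\theta p$ satisfies $S\ge(1-\theta)\hat S$ and $1-S\ge(1-\theta)(1-\hat S)$. By compactness, all balls of this radius centered in $\mathcal S_L$ have prior mass at least some $m(\theta)>0$. Hence $W_n\ge m(\theta)(1-\theta)^ne^{\lambda_n}$. The choice

$$\tau_n=\sqrt n+\log(1/\sigma)+\inf_\theta\big[-\log m(\theta)-n\log(1-\theta)\big]$$

gives $\pi_n(K_n^c)\le e^{-\sqrt n}$ on every history. Under R3, the Borel–Cantelli lemma then gives $S^n\in K_{n-1}$ for all large $n$, almost surely.

*Step 2: near-maximizers usually agree at the next order.* The functions $\log s$ and $\log(1-s)$ have second derivative at most $-1$. Comparing $S,S'\in K_n$ with their midpoint gives

$$\sum_{t\le n}\big(S(y^t)-S'(y^t)\big)^2\le8\tau_n.$$

Let $\omega_n=\max_{S,S'\in K_{n-1}}|S(y^n)-S'(y^n)|$. Fix $\varepsilon>0$ and split $[\ell,u]$ into finitely many cells of length at most $\varepsilon/(4L)$. If $\omega_t>\varepsilon$ for some $t\le n$, then two curves in $K_{t-1}$ differ by at least $\varepsilon/2$ throughout the cell of $y^t$. That cell was therefore visited at most $32\tau_n/\varepsilon^2$ times before $t$. So there are only $O(\tau_n)=o(n)$ such $t$, and $\omega_n$ is negligible.

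*Step 3: their common value is near $p$.* Let $\zeta_n=\max_{S\in K_{n-1}}|S(y^n)-p|$. Under R2 and R3, eventually $\zeta_n\le\omega_n$.

Under R4, normalize the stage reward to $\int_\ell^y(S-p)$, and let $J$ be the optimal value as a function of the belief. It is a supremum of linear functionals whose integrands are bounded by $C=(u-\ell)/(1-\gamma)$. So $J$ is convex and $C$-Lipschitz in the $L^1$ distance. Under the player's own forecast,

$$E\,\|\pi_n-\pi_{n-1}\|_1=2\int|S(y^n)-q^n|\,d\pi_{n-1}\le4\omega_n+o(1).$$

The expected continuation value of $y^n$ is thus at most $J(\pi_{n-1})+4C\omega_n+o(1)$. By convexity, that of the myopic order is at least $J(\pi_{n-1})$.

Since $\bar S_{n-1}\in\mathcal S_L$, the immediate loss from $y^n$ relative to the myopic order is at least $(q^n-p)^2/(2L)$. Every history of indicators has positive subjective probability, so the policy is optimal after each of them. Hence $(q^n-p)^2\le8LC\omega_n+o(1)$. Finally $\zeta_n\le|q^n-p|+\omega_n+o(1)$. Thus $\zeta_n$ is negligible under all three rules.

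*Step 4: the maximum likelihood grows slowly.* Suppose $\lambda_n>\lambda_{n-1}$, and let $\hat S$ maximize $\Lambda_n$. Each factor in (3) is at most $1/\sigma$, so $\hat S\in K_{n-1}$. Its last factor is then at most $1+\zeta_n/\sigma$. In all cases, therefore, $\lambda_n-\lambda_{n-1}\le\zeta_n/\sigma$. Summing gives $\lambda_n=o(n)$. ∎

### D. Proof of Proposition 4

We prove (b) first. Constants in $O(\delta)$ and $O(\sqrt\delta)$ are absolute. Other constants may depend on $\delta$.

*Step 1: the orders.* The posterior mean of a Dirichlet process under right censoring is the product integral [21], [22]

$$\bar S(z)=\prod_{s\le z}\Big(1-\frac{\beta(ds)+\nu(ds)}{\beta[s,\infty)+\rho(s)}\Big).$$

Here $\nu$ counts uncensored demands, and $\rho(s)$ counts stages with sales at least $s$. Choosing orders adaptively does not change the likelihood. The order is the smallest $z$ with $\bar S(z)\le p$, truncated to the order range.

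Let $n\le t\le n/\delta$. For $s<m_i$ we have $\rho(s)\ge n/30$. So below $m_i$, the curve $\bar S_i$ is within $O(1/n)$ of the Kaplan–Meier curve $\hat S_i(z)=\prod_{s\le z}(1-\nu\{s\}/\rho(s))$.

Suppose (G1) still holds at $t$. For $i\ge2$, a demand in $(0,m_i)$ requires an irregular order by $P_{i-1}$. A demand $\bar d_1\in(3,4)$ requires one by $P_3$ or $P_4$. Put $U=A_1/t$ and $V=U(1-N/R)$. Then $\hat S_i=1$ below $0$, and

$$\begin{aligned}
\hat S_i(z)&=A_i/t+O(I_{i-1}/n),&&0\le z<m_i,\ i\ge2,\\
\hat S_1(z)&\ge U+Q/t,&&z<3,\\
\hat S_1(z)&=U+O((I_3+I_4)/n),&&3\le z<4,\\
\hat S_1(z)&=\hat S_1(4)=V+O((I_3+I_4)/n),&&4\le z<m_1.
\end{aligned}\tag{12}$$

Provided $U+Q/t>p_1$ and all comparisons hold by more than these errors, the orders are as follows.

- For $i\ge2$, $P_i$ is full if $A_i/t>p_i$ and orders $0$ if $A_i/t<p_i$.
- $P_1$ orders $3$ if $U<p_1$, orders $4$ if $V<p_1<U$, and is full if $V>p_1$.

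Call a stage a *pulse* if $y_3=y_4=0$. With regular orders, the mean increments are as follows.

- $A_i$, for $i\ge2$, gains $3/4$ if $P_{i-1}$ is short and $1/2$ otherwise.
- $Z$ gains $1/8$ in a pulse and $0$ otherwise.
- If $y_1\ge4$, then $(N,R)$ gains $(\frac1{16},\frac58)$ in a pulse and $(0,\frac12)$ otherwise. If $y_1<4$, it does not change.
- $Q$ gains $0$ if $P_3$ and $P_4$ are both full, and $1/8$ otherwise.
- $F_i$ gains at least $1/2$ when $P_i$ is full.

*Step 2: the mean path.* Start from (G2), and let the counts move deterministically at these rates, with the errors in (12) omitted. Initially $P_1,P_3$ are full and $P_2,P_4$ are short. None of $P_2,P_3,P_4$ switches before $P_1$ does. At all times,

$$t(V-p_1)=Z-NA_1/R-\delta t.\tag{13}$$

At first $Z$, $N$ and $R-t/2$ are constant, with $Z=(2+O(\sqrt\delta))N$ and $A_1/R\le1.12$. So (13) is positive for $t\le0.8N/\delta$. After that, $A_1/R=1+O(\delta)$, and (13) has slope $-\delta+O(\delta^2)$. It vanishes at a time $T=(1+O(\sqrt\delta))N/\delta$, when $P_1$ switches to ordering $4$. In particular $n=O(\delta T)$.

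At time $Z/\delta=(2+O(\sqrt\delta))T$, $U$ falls below $p_1$. Then $P_1$ orders $3$, and $R$ freezes at $(1+O(\sqrt\delta))T$.

The switches between full and short are listed below. The times $4T,8T,10T$ have errors $O(\delta T)$, and the later ones have errors $O(\sqrt\delta\,T)$.

| Time | Switch | Equation for the time $t$ |
|---|---|---|
| $T$ | $P_1$ short | $V=p_1$ |
| $4T$ | $P_2$ full | $t/2+(t-T)/4=11t/16$ |
| $8T$ | $P_3$ short | $t/2+4T/4=5t/8$ |
| $10T$ | $P_4$ full | $t/2+(t-8T)/4=11t/20$ |
| $11.5T$ | $P_1$ full | $V=p_1$ |
| $14T$ | $P_2$ short | $t/2+10.5T/4=11t/16$ |
| $20T$ | $P_3$ full | $t/2+(t-10T)/4=5t/8$ |
| $60T$ | $P_4$ short | $t/2+12T/4=11t/20$ |

The rows for $P_2,P_3,P_4$ are the equations $A_i=p_it$. It remains to verify the behavior of $P_1$ from time $8T$ on.

Pulses occur on $[8T,10T]$. The ratio $U$ returns to $p_1$ at a time $t_0$ that comes an amount of order $\delta T$ after they begin. At time $t=t_0+s$ in the pulse interval,

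$$U\le p_1\Big(1+\frac s{4t}\Big),\qquad N\ge\frac s{16}+\frac n{1000},\qquad R=T+\frac{5s}8+O(\sqrt\delta\,T)\le\frac t4.$$

Since $(1+s/(4t))(1-s/(4t))\le1$, the value $V$ stays below $p_1$ by a positive margin. So $P_1$ orders at most $4$ throughout the pulses.

Afterwards,

$$Z=T/4+O(\delta T),\qquad N=T/8+O(\delta T),\qquad R=t/2-11T/4+O(\sqrt\delta\,T).$$

For small $\delta$, expression (13) then has positive slope up to time $100T$. It vanishes when $A_1/R=2+O(\delta)$, which is at $(11.5+O(\sqrt\delta))T$. This verifies the table. Along the whole path $U\ge1/2$ and $Q/t\ge1/30$, so $U+Q/t>p_1$.

At $t=100T$ we have $Z/t=\frac1{400}+O(\delta)$ and $N/t=\frac1{800}+O(\delta)$. Up to $O(\sqrt\delta)$,

$$(R,A_2,A_3,A_4,Q)/t=(0.4725,\ 0.52625,\ 0.725,\ 0.53,\ 0.075),\qquad F_i/t\ge0.05.$$

Thus (G2) holds again, with room to spare.

*Step 3: the random path.* By the maximal Azuma–Hoeffding inequality, the following event has probability at least $1-\exp(-n^{1/20})$: for all $t\le n/\delta$, the growth of each count over $[n,t]$ is within $n^{0.55}$ of the sum of its conditional mean increments. We work on this event.

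The mean path has ten threshold crossings, namely the eight in the table and two by $U$. For some $c=c(\delta)>0$, it has three properties, uniformly over (G2).

1. The crossing times are at least $cn$ apart.
2. At distance $s$ from its own nearest crossing time, each of $U,V,A_2/t,A_3/t,A_4/t$ is at least $cs/n$ from its threshold.
3. Near a crossing, the increments of the crossing quantity do not depend on the order that is switching. Indeed, $A_i$ does not depend on $y_i$, and $P_1$ orders at least $4$ on both sides of a crossing by $V$.

We claim that the counts stay within $O(n^{0.9})$ of the mean path and that $I_i=O(n^{0.9})$. We also claim that each player orders as on the mean path, except in windows of length $O(n^{0.9})$ around its own crossings.

Argue by induction over the crossings. While the orders agree with the mean path, errors grow by only $O(n^{0.55})$, so the forecasts (12) are accurate to $O(n^{-0.1})$. By property 2, agreement continues until $C n^{0.9}$ stages before the next crossing, for a suitable $C$.

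In the window of this radius, the other players are far from their thresholds and do not switch. By property 3, the crossing quantity keeps its accuracy. So does the corresponding forecast in (12), whose error involves only other players' irregular orders. The player has therefore switched by the end of the window, and stays switched. The window adds $O(n^{0.9})$ to the remaining errors, which completes the induction step.

Condition (G1) is preserved throughout this induction. The lower bounds on orders hold by fixed margins. A demand $\bar d_1\in(4,m_1)$ requires both $P_3$ and $P_4$ to be short. This happens only within $O(n^{0.9})$ stages of the pulse interval, where $y_1\le4$, so every such demand is censored.

Hence (G1) and (G2) hold at $n'$, and $P_1$ is full when claimed.

*Step 4: irregular orders.* Those of $P_1$ occur only in the two windows where $V$ crosses $p_1$. There $y_1\ge4$ and $\bar d_1\notin(3,m_1)$. So for $s\in(3,4]$, both $\nu\{s\}$ and $e_s=A_1-\rho(s)$ are constant within a window, and

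$$t\hat S_1(4)=\Phi(A_1),\qquad\Phi(a)=a\prod_{3<s\le4}\Big(1-\frac{\nu\{s\}}{a-e_s}\Big).$$

The derivative $\Phi'$ is bounded on the relevant range. The factors with $s<4$ involve $O(n^{0.9})$ observations and change it by $o(1)$. Thus $\Phi'/2-p_1$ is within $o(1)$ of the slope of (13) at the crossing, which is bounded away from zero.

An irregular order requires $\Phi(A_1)-p_1t=O(1)$, because $\hat S_1$ is constant on $[4,m_1)$. Since $A_1-t/2$ varies by $O(n^{0.55})$ in the window, this confines $t$ to an interval of length $O(n^{0.55})$. So $I_1$ grows by $O(n^{0.55})$ over the cycle.

For $i\ge2$, an irregular order requires $A_i-p_it=O(1+I_{i-1})$, by (12). In each of $P_i$'s two windows, the left side has constant nonzero drift. So $I_i$ grows by $O(n^{0.55}+I_{i-1})$. Taking $i=1,2,3,4$ in turn gives $I_i\le(1+o(1))n^{0.5+i/10}$ at time $n'$. Since $n'\ge2n$, condition (G3) holds. This proves (b).

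*Step 5: a good history exists.* Let $n$ be a large multiple of $800$. The following sequence of local demands has positive probability.

| Block | Length | $(d_1,d_2,d_3,d_4)$ |
|---|---|---|
| 1 | $n/10$ | $(m_1,m_2,m_3,m_4)$ |
| 2 | $n/10$ | $(m_1,0,0,0)$ |
| 3 | $n/800$ | $(0,0,m_3,m_4)$ |
| 4 | $3n/10+n/800$ | $(m_1,0,m_3,0)$ |
| 5 | $n/10$ | $(1,0,m_3,m_4)$ |
| 6 | the rest | $(0,0,m_3,0)$ |

Since $\beta(m_1,\infty)>11/16$, everyone is full in block 1. So $F_i\ge n/10$, and (12) applies afterwards. Player $P_1$ is always full, because the share of its demands that are at least $m_1$ never falls below $\frac12+\frac1{800}$.

In block 3, $P_3$ and $P_4$ order $0$, so $\bar d_1=4$. Player $P_3$ becomes full at time $4n/15+O(1)$ and stays full. Hence $A_4\le4n/15+O(1)$ throughout. In block 5, therefore, $P_4$ orders $0$ and $\bar d_1=3$.

Each switch takes $O(1)$ stages, because $A_i-p_it$ moves through its threshold at a constant nonzero rate. At time $n$,

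$$Z=\frac n{400},\qquad N=\frac n{800},\qquad R=A_1,\qquad Q=A_2=\frac n{10},\qquad A_3=\frac{9n}{10},\qquad I_i=O(1).$$

This history is good, which proves (a). ∎
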